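\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float,algorithm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ph}{\varphi}
\newcommand{\ox}{\bar{x}}
\newcommand{\hx}{\hat{x}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\toJ}{\overset{J}{\to}}

\title{\bf A Short Convergence Proof for Globalized Newton-Type Methods in Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\small{\bf Abstract}. Phat and Tran recently introduced a Newton-type scheme that alternates a freely chosen approximate step with a hybrid gradient--Newton line search. They proved that the iterates converge whenever an accumulation point is isolated or satisfies the Polyak--\L ojasiewicz--Kurdyka (PLK) condition, under suitable assumptions on the approximate steps. We give a short, self-contained proof of this result, including its convergence rates. The proof groups each line search with the approximate step that follows it, rather than the one that precedes it, and needs a single lemma obtained from Taylor's formula. It also shows that the PLK theorem requires neither a globally Lipschitz gradient nor any coupling between the parameters. The results on fast local convergence and on strongly quasiconvex functions follow quickly, once a missing hypothesis on the eigenvalue threshold is supplied.

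\medskip\noindent
{\bf Key words}. Newton methods, line search, nonconvex optimization, PLK condition, strong quasiconvexity}

\section{Introduction}

Consider the problem
\begin{equation}
\text{minimize}\quad \ph(x)\quad\text{over }x\in\R^n,
\end{equation}
with a $\mathcal C^2$-smooth and possibly nonconvex function $\ph$. Newton's method is very fast near a nondegenerate minimizer, but elsewhere its direction may be undefined or may point uphill. A classical remedy is the hybrid gradient--Newton method, which falls back on the negative gradient when the Hessian is unsuitable and selects the stepsize by backtracking; see, e.g., \cite{Beck}.

\medskip
Phat and Tran \cite{PT} extended this method by allowing an \emph{approximate step} $x^k\mapsto\hx^k$ before each line search $\hx^k\mapsto x^{k+1}$. Their main result, the global convergence of this scheme, has two parts. The first \cite[Theorem~2.5]{PT} gives stationarity of accumulation points and convergence to an isolated one. Its proof uses three auxiliary results, three claims, and Ostrowski's criterion. The second \cite[Theorem~3.3]{PT} gives convergence and rates under the Polyak--\L ojasiewicz--Kurdyka (PLK) condition. It is deduced from two theorems of Bento, Mordukhovich, Mota and Nesterov \cite{BMMN} by verifying that, for some $a_1,a_2>0$,
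\begin{equation}\label{H}
\ph(x^{k+1})+a_1\norm{x^{k+1}-x^k}^2\le\ph(x^k)
\quad\text{and}\quad
\norm{\nabla\ph(x^k)}\le a_2\norm{x^{k+1}-x^k}.
\end{equation}
The second inequality is a \emph{lower} bound on the sum of two displacements, which might cancel. In \cite{PT}, cancellation is excluded by restrictions that tie the parameters to a global Lipschitz constant of $\nabla\ph$. We know of no other proof of these theorems.

\medskip
The purpose of this paper is to show that this difficulty disappears if the iteration is read as
$$
\hx^k\ \longmapsto\ x^{k+1}\ \longmapsto\ \hx^{k+1}.
$$
Let $d^k$ be the search direction at $\hx^k$. The first move lowers $\ph$ by at least a multiple of $\norm{\nabla\ph(\hx^k)}\norm{d^k}$, and it ends at a point where the gradient is $O(\norm{d^k})$. Under the assumptions of the PLK theorem, the second move then has length $O(\norm{d^k})$ and does not raise $\ph$. This is all we need. We never bound a total displacement from below, and we never estimate the decrease produced by an approximate step. Our contributions are the following.
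\begin{itemize}
\item We prove both parts of the global convergence result of \cite{PT} from one elementary lemma, without appealing to any external convergence theorem.
\item We use fewer assumptions. Accumulation points are stationary for arbitrary approximate steps, and the PLK theorem holds without the global Lipschitz assumption and the parameter restrictions.
\item We derive the remaining results \cite[Theorems~4.2 and~5.2]{PT}. Their superlinear rate assertions are false as stated, and we prove them under an additional hypothesis on the threshold that triggers the Newton direction.
\end{itemize}

The individual tools are known. Examining only the iterates at which a line search starts is the idea of the classical spacer step theorem; see \cite[Section~1.2]{Bertsekas}. Bounding the length of a descent sequence by its desingularized values is \L ojasiewicz's argument, in the discrete form of Absil, Mahony and Andrews \cite{AMA}. Quantities similar to our $V_k$ are used to confine the iterates in \cite{ABS,BMMN}. The rates are of the type found by Attouch and Bolte \cite{AB}, and we compute them as Frankel, Garrigos and Peypouquet do in \cite[Theorem~5]{FGP}. The abstract framework closest to our estimates is that of Ahookhosh, Ghaderi, Kabgani and Rahimi \cite[Theorems~3.1 and~3.2]{AGKR}, which treats power desingularizing functions and also uses only upper bounds on the steps. What we add is the regrouping above, which makes these ideas directly applicable to the scheme of \cite{PT}.

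\medskip
Section~\ref{sec:scheme} recalls the scheme and treats its accumulation points, and Section~\ref{sec:PLK} proves the PLK theorem. These two sections contain the whole proof of the main result. Sections~\ref{sec:local} and~\ref{sec:quasi} deal with local rates and strong quasiconvexity, and Section~\ref{sec:end} offers some closing comments.

\section{The Line-Search Scheme and Its Accumulation Points}\label{sec:scheme}

Throughout, $\ph\colon\R^n\to\R$ is $\mathcal C^2$-smooth, $\norm{\cdot}$ is the Euclidean norm or the associated operator norm, $B_\rho(x)$ is the open ball of radius $\rho$ around $x$, and $\N:=\{0,1,\ldots\}$. The symbol $\toJ$ denotes convergence along an infinite set $J\subset\N$. Here is the method of \cite{PT}.

\begin{algorithm}[H]
\caption{(globalized Newton scheme of Phat and Tran)}\label{alg}
{\bf Input:} $x^0\in\R^n$, $\sigma\in(0,1/2)$, $\beta\in(0,1)$, $\zeta>0$. Repeat for $k=0,1,\ldots$

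\smallskip
{\bf Step 1.} Pick $\hx^k$ with $\ph(\hx^k)\le\ph(x^k)$ and put $g^k:=\nabla\ph(\hx^k)$. Stop if $g^k=0$.

\smallskip
{\bf Step 2.} Let $H_k:=\nabla^2\ph(\hx^k)$ if $\lambda_{\min}(\nabla^2\ph(\hx^k))\ge\zeta$, and $H_k:=I$ otherwise. Put $d^k:=-H_k^{-1}g^k$.

\smallskip
{\bf Step 3.} Let $\tau_k$ be the largest $\tau\in\{1,\beta,\beta^2,\ldots\}$ with $\ph(\hx^k+\tau d^k)\le\ph(\hx^k)+\sigma\tau\ip{g^k,d^k}$.

\smallskip
{\bf Step 4.} Put $x^{k+1}:=\hx^k+\tau_kd^k$.
\end{algorithm}

If the algorithm stops at iteration $k$, we set $x^j:=\hx^k$ for $j>k$. The sequence is then eventually equal to a stationary point, so only infinite runs require analysis. With $\xi:=\min\{1,\zeta\}$ we have $\lambda_{\min}(H_k)\ge\xi$, and hence
\begin{equation}\label{descent}
\ip{g^k,d^k}=-\ip{H_kd^k,d^k}\le-\xi\norm{d^k}^2
\quad\text{and}\quad \norm{d^k}\le\norm{g^k}/\xi .
\end{equation}

\begin{Lemma}[\bf estimates for one line search]\label{lem}
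For every bounded set $S\subset\R^n$ there is $L\ge1$ such that, whenever $\hx^k\in S$ and $g^k\ne0$, the stepsize $\tau_k$ exists and
\begin{equation}\label{three}
\tau_k\ge\beta\xi/L,\qquad \norm{g^k}\le L\norm{d^k},\qquad \norm{\nabla\ph(x^{k+1})}\le2L\norm{d^k}.
\end{equation}
If $\nabla\ph$ is globally Lipschitz, the same holds for $S=\R^n$.
\end{Lemma}

\begin{proof}
Since $\nabla\ph$ is bounded on $S$, \eqref{descent} places all segments $[\hx^k,\hx^k+d^k]$ with $\hx^k\in S$ in one closed ball. Let $L\ge1$ bound $\norm{\nabla^2\ph}$ on that ball, or on $\R^n$ in the Lipschitz case. For $0<\tau\le\xi/L$, Taylor's formula and \eqref{descent} give
$$
\ph(\hx^k+\tau d^k)-\ph(\hx^k)\le\tau\ip{g^k,d^k}+\frac{L\tau^2}{2}\norm{d^k}^2\le\frac{\tau}{2}\ip{g^k,d^k}\le\sigma\tau\ip{g^k,d^k}.
$$
As $\xi/L\le1$, the interval $(\beta\xi/L,\xi/L]$ contains a trial stepsize, which proves the first estimate. The other two follow from $\norm{H_k}\le L$ and $\norm{\nabla\ph(x^{k+1})-g^k}\le L\tau_k\norm{d^k}$.
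\end{proof}

We can now prove the first part of the main result.

\begin{Theorem}[\bf stationarity and isolated accumulation points]\label{thm:global}
Algorithm~{\rm\ref{alg}} is well defined. If it does not stop, then $\{\ph(x^k)\}$ and $\{\ph(\hx^k)\}$ decrease strictly, and the following hold.
\begin{itemize}
\item[\bf(i)] If $\inf_k\ph(x^k)>-\infty$, then $\sum_k\tau_k\norm{d^k}^2<\infty$.
\item[\bf(ii)] If $\nabla\ph$ is globally Lipschitz, then $\inf_k\tau_k>0$. If also $\inf_k\ph(x^k)>-\infty$, then $d^k\to0$ and $g^k\to0$.
\item[\bf(iii)] If $\ox$ is an accumulation point of $\{x^k\}$, then $x^{k+1}-\hx^k\to0$ and $\nabla\ph(\ox)=0$.
\item[\bf(iv)] If $\ox$ is an isolated accumulation point of $\{x^k\}$ and
\begin{equation}\label{A}
\hx^k-x^k\toJ0\quad\text{whenever }\{x^k\}_{k\in J}\text{ converges},
\end{equation}
then $x^k\to\ox$.
\end{itemize}
\end{Theorem}

\begin{proof}
Each stepsize exists by Lemma~\ref{lem}. Steps~1 and~3 together with \eqref{descent} yield
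\begin{equation}\label{chain}
\ph(\hx^{k+1})\le\ph(x^{k+1})\le\ph(\hx^k)-\sigma\xi\tau_k\norm{d^k}^2<\ph(\hx^k)\le\ph(x^k).
\end{equation}
This gives the monotonicity and, by summation, {\bf(i)}. Assertion {\bf(ii)} follows from {\bf(i)} and Lemma~\ref{lem} with $S=\R^n$.

In {\bf(iii)}, monotonicity forces $\ph(x^k)\to\ph(\ox)$. Thus {\bf(i)} applies, and $\norm{x^{k+1}-\hx^k}^2\le\tau_k\norm{d^k}^2\to0$. Choose $J$ with $x^{k+1}\toJ\ox$. Then $S:=\{\hx^k\mid k\in J\}$ is bounded, so \eqref{three} gives first $d^k\toJ0$ and then $\nabla\ph(x^{k+1})\toJ0$. Hence $\nabla\ph(\ox)=0$.

For {\bf(iv)} we run Ostrowski's argument (cf.\ \cite[Proposition~8.3.10]{FP}). Take a closed ball $B$ around $\ox$ containing no other accumulation point, and let $J:=\{k\mid x^k\in B\}$. This set is infinite, and $x^k\toJ\ox$ by compactness. By \eqref{A} and {\bf(iii)}, also $x^{k+1}\toJ\ox$, so $k+1\in J$ for all large $k\in J$. Therefore $J$ contains all large integers, and $x^k\to\ox$.
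\end{proof}

\begin{Remark}[\bf on the assumptions of Theorem~\ref{thm:global}]
Theorem~\ref{thm:global} contains \cite[Theorem~2.5]{PT}, where \eqref{A} is assumed for stationarity as well. The lower bound in the second sentence of {\bf(ii)} is implicit in \cite{PT}, whose proof invokes {\bf(i)} at that point. It cannot be omitted, as $\ph(x)=x$ shows.
\end{Remark}

\section{Convergence and Rates under the PLK Condition}\label{sec:PLK}

We turn to accumulation points that need not be isolated. The following property originates in the work of Polyak, \L ojasiewicz and Kurdyka; see \cite{BMMN} for its history.

\begin{Definition}[\bf PLK condition]\label{def}
The function $\ph$ satisfies the \emph{PLK condition} at $\ox$ if there are $\rho,\eta>0$ and a continuous concave function $\psi\colon[0,\eta]\to[0,\infty)$, of class $\mathcal C^1$ on $(0,\eta)$ with $\psi'>0$ there and $\psi(0)=0$, such that
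\begin{equation}\label{PLK}
\psi'\big(\ph(x)-\ph(\ox)\big)\norm{\nabla\ph(x)}\ge1
\quad\text{whenever }x\in B_\rho(\ox)\text{ and }0<\ph(x)-\ph(\ox)<\eta.
\end{equation}
The condition holds with \emph{exponent} $q\in[0,1)$ if one can take $\psi(t)=Mt^{1-q}$ for some $M>0$.
\end{Definition}

\begin{Theorem}[\bf convergence under the PLK condition]\label{thm:PLK}
Let $\{x^k\}$ be generated by Algorithm~{\rm\ref{alg}}, and suppose that for some $\kappa\ge0$ every approximate step satisfies
\begin{equation}\label{B}
\norm{\hx^k-x^k}\le\kappa\norm{\nabla\ph(x^k)}.
\end{equation}
If the PLK condition holds at an accumulation point $\ox$ of $\{x^k\}$, then $x^k\to\ox$ and $\nabla\ph(\ox)=0$. If it holds with exponent $q$, then the following rates are valid.
\begin{itemize}
\item[\bf(i)] For $q<1/2$, the algorithm stops at $\ox$ after finitely many iterations.
\item[\bf(ii)] For $q=1/2$, the convergence is linear: $\ph(x^k)\to\ph(\ox)$ Q-linearly and $x^k\to\ox$ R-linearly.
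\item[\bf(iii)] For $q>1/2$, we have $\norm{x^k-\ox}=O\big(k^{-\frac{1-q}{2q-1}}\big)$.
\end{itemize}
\end{Theorem}

\begin{proof}
We may assume that the run is infinite and that $\ph(\ox)=0$. By Theorem~\ref{thm:global}{\bf(iii)}, the point $\ox$ is stationary and is also an accumulation point of $\{\hx^k\}$. Hence $r_k:=\ph(\hx^k)$ decreases strictly to $0$. We consider only indices so large that $r_k<\eta$.

Take $L$ from Lemma~\ref{lem} for $S=B_\rho(\ox)$, and put $a:=\sigma\beta\xi^2/L^2$ and $C:=(1+2\kappa L)/a$. Suppose that $\hx^k\in B_\rho(\ox)$. Inserting \eqref{three} into \eqref{chain}, and into \eqref{B} at the index $k+1$, we obtain
\begin{gather}
r_{k+1}\le\ph(x^{k+1})\le r_k-a\norm{g^k}\norm{d^k},\label{drop}\\
\ell_k:=\norm{x^{k+1}-\hx^k}+\norm{\hx^{k+1}-x^{k+1}}\le(1+2\kappa L)\norm{d^k}=Ca\norm{d^k}.\notag
\end{gather}
By \eqref{PLK}, \eqref{drop} and the concavity of $\psi$, in this order,
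\begin{equation}\label{length}
\ell_k\le C\psi'(r_k)\,a\norm{g^k}\norm{d^k}\le C\psi'(r_k)(r_k-r_{k+1})\le C\psi(r_k)-C\psi(r_{k+1}).
\end{equation}
Now set
$$
V_k:=\norm{\hx^k-\ox}+C\psi(r_k).
$$
If $V_k<\rho$, then $\hx^k\in B_\rho(\ox)$, and \eqref{length} gives $V_{k+1}\le V_k$. Since $\liminf_kV_k=0$, the sequence $\{V_k\}$ falls below $\rho$, is nonincreasing from then on, and tends to $0$. Thus $\hx^k\to\ox$, and $x^k\to\ox$ by Theorem~\ref{thm:global}{\bf(iii)}. Summing \eqref{length}, we also get
\begin{equation}\label{dist}
\norm{x^{k+1}-\ox}\le\sum_{j\ge k}\ell_j\le C\psi(r_k)\quad\text{for large }k.
\end{equation}

Let $\psi(t)=Mt^{1-q}$. For large $k$ we have $L\norm{d^k}\ge\norm{g^k}\ge r_k^q/M$ by \eqref{three} and \eqref{PLK}. With $\theta:=a/(LM^2)$, estimate \eqref{drop} therefore yields
$$
0<r_{k+1}\le\ph(x^{k+1})\le r_k-\theta r_k^{2q}.
$$
If $q<1/2$, this gives $r_k^{1-2q}>\theta$, contradicting $r_k\to0$; so the run cannot be infinite. If $q=1/2$, it gives $\theta<1$ and $r_{k+1}\le\ph(x^{k+1})\le(1-\theta)r_k\le(1-\theta)\ph(x^k)$, and {\bf(ii)} follows from \eqref{dist}. If $q>1/2$, the convexity of $t\mapsto t^{1-2q}$ gives
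$$
r_{k+1}^{1-2q}-r_k^{1-2q}\ge(2q-1)r_k^{-2q}(r_k-r_{k+1})\ge(2q-1)\theta .
$$
Hence $r_k=O(k^{-1/(2q-1)})$, and {\bf(iii)} follows from \eqref{dist}.
\end{proof}

\begin{Remark}[\bf on the assumptions of Theorem~\ref{thm:PLK}]
In \cite[Theorem~3.3]{PT} it is assumed that $\inf_k\ph(x^k)>-\infty$, that $\nabla\ph$ has a global Lipschitz constant $L_0$, and that
\begin{equation}\label{PTcond}
\ip{\nabla\ph(x^k),\hx^k-x^k}\le-c\norm{\hx^k-x^k}^2\quad\text{for all }k,
\end{equation}
where
$$
c>\frac{L_0\max\{1,L_0\}}{2\beta\xi}+L_0
\quad\text{and}\quad
\sigma<1-\frac{L_0\max\{1,L_0\}}{2\beta\xi(c-L_0)}.
$$
By the Cauchy--Schwarz inequality, \eqref{PTcond} with any $c>0$ implies \eqref{B} with $\kappa=1/c$. Thus Theorem~\ref{thm:PLK} contains that theorem, and the other assumptions just listed can be dropped. In particular, it covers the extragradient Newton method $\hx^k=x^k-\lambda_k\nabla\ph(x^k)$ for any bounded stepsizes with $\ph(\hx^k)\le\ph(x^k)$, including the backtracking stepsizes used in the experiments of \cite[Section~6]{PT}. Note also that \eqref{B} implies \eqref{A}, because accumulation points are stationary.
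\end{Remark}

\section{Local Convergence Analysis and the Role of the Threshold}\label{sec:local}

Superlinear convergence is asserted in \cite[Theorem~4.2]{PT} when $\nabla^2\ph(\ox)$ is positive definite, and in \cite[Theorem~5.2(ii)]{PT} when $\ph$ is strongly quasiconvex. Neither statement relates the Hessian to $\zeta$, so the Newton direction may never be selected.

\begin{Example}[\bf failure of superlinear convergence]\label{ex}
Let $\ph(x)=\mu x^2/2$ on $\R$ with $0<\mu<\min\{1,\zeta\}$, and take $x^0\ne0$ and $\hx^k=x^k$. This function is strongly convex, and the hypotheses of both statements are met. Step~2 gives $d^k=-\mu x^k$. The unit step lowers $\ph$ by $(1-\mu/2)|d^k|^2\ge\sigma|d^k|^2$ and is accepted. Hence $x^{k+1}=(1-\mu)x^k$, and the convergence is only linear.
\end{Example}

With the missing hypothesis in place, the classical argument for Newton's method applies.

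\begin{Theorem}[\bf convergence to nondegenerate minimizers]\label{thm:local}
Consider an infinite run of Algorithm~{\rm\ref{alg}} satisfying \eqref{A}, and let $\ox$ be an accumulation point of $\{x^k\}$ with $\nabla^2\ph(\ox)$ positive definite. Then $\ox$ is a strong local minimizer and $x^k\to\ox$. If, in addition,
\begin{equation}\label{C}
\zeta<\lambda_{\min}(\nabla^2\ph(\ox))
\quad\text{and}\quad
\norm{\hx^k-\ox}=O(\norm{x^k-\ox}),
\end{equation}
then the convergence is Q-superlinear, and it is Q-quadratic when $\nabla^2\ph$ is Lipschitz near $\ox$.
\end{Theorem}

\begin{proof}
By Theorem~\ref{thm:global}{\bf(iii)}, all accumulation points are stationary. The Taylor expansions of $\ph$ and $\nabla\ph$ show that $\ox$ is a strong local minimizer and an isolated stationary point. Hence $x^k\to\ox$ by Theorem~\ref{thm:global}{\bf(iv)}, and then $e^k:=\hx^k-\ox\to0$ and $d^k\to0$ by \eqref{A} and \eqref{descent}.

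Under \eqref{C}, we have $H_k=\nabla^2\ph(\hx^k)$ for large $k$. By Taylor's formula and \eqref{descent},
$$
\ph(\hx^k+d^k)-\ph(\hx^k)-\sigma\ip{g^k,d^k}=\big(\tfrac12-\sigma\big)\ip{g^k,d^k}+o(\norm{d^k}^2)<0
$$
for large $k$. Thus $\tau_k=1$ eventually, and then
$$
x^{k+1}-\ox=e^k-H_k^{-1}g^k=H_k^{-1}\int_0^1\big[\nabla^2\ph(\ox+e^k)-\nabla^2\ph(\ox+te^k)\big]e^k\,dt.
$$
Since $\norm{H_k^{-1}}\le1/\xi$, the right-hand side is $o(\norm{e^k})$, and it is $O(\norm{e^k}^2)$ if the Hessian is Lipschitz near $\ox$. The second condition in \eqref{C} turns these bounds into the stated rates.
\end{proof}

\section{Convergence under Strong Quasiconvexity}\label{sec:quasi}

Following Polyak \cite{Polyak}, we call $\ph$ \emph{strongly quasiconvex} with modulus $\alpha>0$ if
\begin{equation}\label{sqc}
\ph(x+t(y-x))\le\max\{\ph(x),\ph(y)\}-\alpha t(1-t)\norm{x-y}^2
\quad\text{for all }x,y\in\R^n,\ t\in[0,1].
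\end{equation}
The proof below starts from the easy half of the first-order characterization of this property, which goes back to Vladimirov, Nesterov and Chekanov \cite{VNC}; see also \cite{LMV}.

\begin{Theorem}[\bf strongly quasiconvex objectives]\label{thm:quasi}
Under \eqref{sqc}, the function $\ph$ has a unique global minimizer $\ox$, and
\begin{equation}\label{growth}
\ph(x)\ge\ph(\ox)+\frac{\alpha}{4}\norm{x-\ox}^2\quad\text{for all }x\in\R^n,
\qquad \lambda_{\min}(\nabla^2\ph(\ox))\ge2\alpha .
\end{equation}
For any choice of approximate steps, Algorithm~{\rm\ref{alg}} stops at $\ox$ or generates a sequence converging to $\ox$. For an infinite run satisfying \eqref{C}, the rates of Theorem~{\rm\ref{thm:local}} hold. The first condition in \eqref{C} is met whenever $\zeta<2\alpha$.
\end{Theorem}

\begin{proof}
Let $\ph(y)\le\ph(x)$. Subtracting $\ph(x)$ in \eqref{sqc}, dividing by $t$ and letting $t\downarrow0$, we get $\ip{\nabla\ph(x),y-x}\le-\alpha\norm{x-y}^2$. Hence
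$$
\alpha\norm{x-y}\le\norm{\nabla\ph(x)}.
$$
Sublevel sets are therefore bounded, and a global minimizer $\ox$ exists. Taking $y=\ox$ shows that it is the only stationary point. Now use \eqref{sqc} with $t=1/2$. For the pair $x,\ox$ it gives the first inequality in \eqref{growth}. For the pair $\ox\pm sw$ it gives $\alpha s^2\norm{w}^2\le\frac12s^2\ip{\nabla^2\ph(\ox)w,w}+o(s^2)$ as $s\to0$, and hence the second.

A finite run must stop at $\ox$. An infinite run stays in a sublevel set, and by Theorem~\ref{thm:global}{\bf(iii)} it can accumulate only at $\ox$ and satisfies $x^{k+1}-\hx^k\to0$. Thus both $x^k$ and $\hx^k$ tend to $\ox$. In particular, \eqref{A} holds and Theorem~\ref{thm:local} applies.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

Measured from one line search to the next, the progress of the scheme of Phat and Tran is controlled by the three estimates \eqref{three}. Sections~\ref{sec:scheme} and~\ref{sec:PLK} use only that the matrices $H_k$ are symmetric, uniformly positive definite, and bounded as long as $\hx^k$ stays in a bounded set. The same proofs therefore apply to safeguarded quasi-Newton matrices with these properties. Example~\ref{ex} suggests studying thresholds that decrease along the iterations, so that fast local convergence would not depend on prior knowledge of the curvature at the limit.

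\end{document}
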